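# Competitive ratios of distributed time-varying resource management over arbitrarily switching graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how well $N$ agents can track the optimum of a time-varying (TV) resource management problem (RMP) when their undirected graph switches arbitrarily and may be disconnected. Power is reallocated only across active links. The peak tracking error, in the maximum norm, is compared with that of a clairvoyant dispatcher using the same rate-limited links. For identical Hessians, sign consensus on marginal costs has competitive ratio exactly $N$, and no causal algorithm does better, even a centralized one. For unconstrained costs whose Hessians differ by a factor of at most $\kappa$, its ratio is exactly $\sum_{r=0}^{N-1}\kappa^{\lfloor r/2\rfloor}$. This value is exponential in $N$ for every $\kappa>1$, yet it is optimal among all algorithms that ignore an agent's cost while that agent is isolated. The exponential loss is then removed by a distributed algorithm in which agents log and share their costs. With synchronized clocks and instantaneous relaying inside connected components, its ratio is at most $N^{2-1/\kappa}$. It is at most $1+N(N-1)/2$ when the target is the optimum of arbitrary convex costs under box constraints.

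**Keywords:** Distributed time-varying optimization; Multi-agent systems; Competitive analysis; Nonidentical Hessians; Switching graphs

## 1. Introduction

In a microgrid operated as a multi-agent system (MAS), neighboring agents shift power between them until their marginal costs agree. Every increase is matched by a decrease, so supply always equals demand. This principle underlies a large family of dispatch algorithms [1–4].

Zhou, Laghrouche and Ait-Amirat [1] proposed a fixed-time (FXT) algorithm of this kind for TV costs, and treated identical and nonidentical Hessians separately. Their graph may switch but must always be connected, and their Remark 11 leaves disconnected graphs and general convex costs open. Exact tracking with nonidentical Hessians is also obtained in [5,6], on connected graphs. The recent work [7] assumes connectivity at every step and lists its removal as an open direction. Guarantees under weaker connectivity concern static costs [4], depend on a connectivity window and the speed of the signals [8], or assume random interactions [9].

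Once the graph can be disconnected, exact tracking is impossible even with perfect forecasts. The natural question is then how much error an algorithm adds to the unavoidable one. This is measured by its competitive ratio [10]. The main contributions are as follows.

1) For identical Hessians, the best ratio of any causal algorithm is exactly $N$. Comparing marginal costs between neighbors attains it (Theorem 1).

2) For unconstrained costs with Hessian ratio at most $\kappa$, the same rule, and the algorithm of [1] with its sign gain as link limit, have ratio exactly
$$R_N(\kappa)=\sum_{r=0}^{N-1}\kappa^{\lfloor r/2\rfloor}=1+1+\kappa+\kappa+\kappa^2+\cdots. \tag{1}$$
No algorithm that ignores the costs of isolated agents does better, whatever its gains, memory or messages (Theorem 2).

3) A distributed algorithm based on shared, time-stamped cost logs has ratio at most $1+(N-1)\min\{N^{1-1/\kappa},N/2\}$ (Theorem 3). It has no tuning parameter, and $\kappa=\infty$ covers general convex costs with operating limits. It assumes synchronized clocks and instantaneous relaying.

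To the best of our knowledge, these are the first competitive guarantees for the TV RMP that need no connectivity assumption and no bound on the speed of the costs.

Several ideas come from other settings. Lemma 2 adapts the subset invariants with which Anshelevich, Kempe and Kleinberg [11] proved stability of local load balancing. Lemma 3 with $\kappa=1$ is the adversary of the carpool problem [12]. Theorem 1 is a sharp continuous counterpart of these two works. Geometric weights similar to our staircase occur in the analysis of switching consensus [13,14]. Time stamps go back to [15], and estimates built from the latest available information appear in [16]. The main new results are Theorems 2 and 3.

Section 2 contains the preliminaries and Section 3 formulates the problem. Section 4 presents the algorithms and proofs, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

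### 2.1. Graph Theory

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Write $x(S)=\sum_{i\in S}x_i$, and let $e_i$ be the $i$th unit vector. Time runs over an arbitrary finite interval $[0,T]$, and no bound below depends on $T$.

Each pair has a *link limit* $c_{ij}(t)=c_{ji}(t)\ge0$. The limits vanish at $t=0$ and are constant on each of finitely many intervals $(s,s']$ partitioning $(0,T]$. The graph $G(t)$ consists of the pairs with $c_{ij}(t)>0$, and $a_{ij}(t)\in\{0,1\}$ are its adjacency entries.

### 2.2. MAS Framework

A *dispatch* is an absolutely continuous $P:[0,T]\to\mathbb R^N$ with total $P(\mathcal V)=D$ and
$$\dot P_i=-\sum_j u_{ij},\qquad u_{ij}=-u_{ji},\qquad u_{ij}(t)=0\ \text{ if }c_{ij}(t)=0,$$
for some integrable flows $u_{ij}$. It is *admissible* if $|u_{ij}|\le c_{ij}$ almost everywhere.

### 2.3. Definitions and Lemmas

Fix $1\le\kappa<\infty$ and set
$$\nu=\frac{\kappa-1}{\kappa+1},\qquad g(a,b)=a-b-\nu|a+b|.$$
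The function $g$ is positively homogeneous, strictly increasing in $a$ and strictly decreasing in $b$. Direct calculation gives
$$g(a-w,b+w)=g(a,b)-2w,\qquad g(a,b)\ge0\iff a\ge\max\{\kappa b,\,b/\kappa\}. \tag{2}$$

The numbers $R_n=R_n(\kappa)$ in (1) satisfy $R_0=0$, $R_1=1$ and $R_{n+2}=2+\kappa R_n$. Define the *staircase* $\rho\in\mathbb R^N$ by
$$\rho_k=R_{N+2-2k}-1,\qquad \rho_{N+1-k}=-\rho_k,\qquad 1\le k\le\lceil N/2\rceil .$$
Thus $\rho_1=R_N-1$. For $\kappa=1$ we have $g(a,b)=a-b$ and $\rho=(N-1,N-3,\dots,1-N)$.

**Lemma 1.** *For $1\le k<N$, $g(\rho_k,\rho_{k+1})=2$.*

**Proof.** If $k\le N/2$, then $\rho_k-1=\kappa R_{N-2k}$ and $\rho_{k+1}+1=R_{N-2k}$. Since $g(\kappa x,x)=0$ for $x\ge0$, the claim follows from (2). The other cases follow from $g(a,b)=g(-b,-a)$. □

In particular, $\rho$ is strictly decreasing and has sum zero. Hence $F(k)=\rho_1+\dots+\rho_k$ is positive for $0<k<N$, while $F(0)=F(N)=0$.

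**Lemma 2.** *Let $P,Q$ be dispatches with flows $u,v$. Put $y=P-Q$ and*
$$V=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{y(S)}{F(|S|)} .$$

*(a) $V$ is absolutely continuous and $\|y\|_\infty\le\rho_1V$. For almost every $t$, each maximizing set $S$ satisfies*
$$g(y_i,y_j)\ge2V\quad(i\in S,\ j\notin S),\qquad \dot V=-\frac1{F(|S|)}\sum_{i\in S,\,j\notin S}(u_{ij}-v_{ij}). \tag{3}$$

*(b) Let $Q$ be admissible, $P(0)=Q(0)$ and $b\ge0$. Suppose that on every active link, almost everywhere, $g(y_i,y_j)>2b$ implies $u_{ij}\ge c_{ij}$. Then $\|y(t)\|_\infty\le\rho_1b$ for all $t$.*

**Proof.** (a) The norm bound follows from the sets $\{i\}$ and $\mathcal V\setminus\{i\}$, because $y(\mathcal V)=0$ and $F(1)=F(N-1)=\rho_1$.

Let $S$ be maximizing and $k=|S|$. For $i\in S$ and $j\notin S$,
$$y_i=y(S)-y(S\setminus\{i\})\ge V\rho_k,\qquad y_j=y(S\cup\{j\})-y(S)\le V\rho_{k+1}.$$
Monotonicity of $g$ and Lemma 1 give $g(y_i,y_j)\ge2V$.

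A maximum of finitely many absolutely continuous functions is absolutely continuous. Almost everywhere, its derivative equals that of every function attaining the maximum. Flows inside $S$ cancel, which gives (3).

(b) By (3), $\dot V\le0$ almost everywhere on $\{V>b\}$. Since $V(0)=0$, it follows that $V\le b$. □

**Lemma 3.** *Let $0<\delta<1$ and $y\in\mathbb R^N$. Call a pair $i\ne j$ close if $|y_i-y_j|<2(1-\delta)+\nu|y_i+y_j|$. A move replaces the entries of a close pair by two numbers with the same sum and with distance at least $2+\nu|y_i+y_j|$. A close pair exists whenever $\|y\|_\infty<(1-\delta)\rho_1$, and this inequality cannot persist through infinitely many moves.*

**Proof.** Suppose the inequality holds and no pair is close. Sort $z=y/(1-\delta)$ decreasingly. Then $g(z_k,z_{k+1})\ge2$ for all $k$, and $z_N\ge\rho_N$. If $z_{k+1}\ge\rho_{k+1}$, then $g(z_k,\rho_{k+1})\ge2$, so $z_k\ge\rho_k$ by Lemma 1. Induction gives $z_1\ge\rho_1$, a contradiction.

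Each move raises $|y_i-y_j|$ by at least $2\delta$, and hence $\|y\|_2^2$ by at least $2\delta^2$. This proves the second claim. □

## 3. Problem Formulation

### 3.1. Formulation of the TV RMP

At time $t$, the target $P^*(t)$ is the solution of least Euclidean norm of
$$\min\ \sum_{i=1}^N C_i(P_i,t)\quad\text{s.t.}\quad\sum_{i=1}^NP_i=D,\quad P_i\in\Omega_i(t). \tag{4}$$
TV local demands $d_i(t)$ are covered by using $P_i-d_i(t)$ as the variable. An *instance* consists of these data, the link limits and an initial allocation $P^0$ with total $D$.

**Assumption 1.** Problem (4) is feasible, and each $\Omega_i(t)$ is a closed interval. Each $C_i(\cdot,t):\mathbb R\to\mathbb R$ is convex, and is strongly convex if $\Omega_i(t)$ is unbounded. The data, and the minimizers used below, are measurable in $t$.

**Assumption 2.** Each $\Omega_i(t)$ is $\mathbb R$, the marginal costs $\xi_i=\partial C_i/\partial P_i$ exist, and for some $\mu(t)>0$,
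$$\mu(t)\le\frac{\xi_i(p,t)-\xi_i(p',t)}{p-p'}\le\kappa\mu(t)\qquad(p\ne p').$$

Let $\mathcal I_\infty$ be the class of instances satisfying Assumption 1. For finite $\kappa$, let $\mathcal I_\kappa$ be the subclass that also satisfies Assumption 2. The identical Hessian case is $\mathcal I_1$.

### 3.2. Performance Measure

Define
$$\operatorname{Err}(P)=\sup_{t\le T}\|P(t)-P^*(t)\|_\infty,\qquad \mathrm{OPT}=\inf\{\operatorname{Err}(Q):Q\text{ admissible},\ Q(0)=P^0\}.$$

**Definition 1.** An algorithm assigns to each instance a possibly random dispatch starting at $P^0$.

- It is *causal* if its dispatch on $[0,t]$ depends only on the data on $[0,t]$ and on a random seed.
- A causal algorithm is *contact-driven* if, after time 0, it uses $C_i(\cdot,t)$ and $\Omega_i(t)$ only for times $t$ at which agent $i$ has a neighbor.
- Its *competitive ratio* on a class is the infimum of the $R$ such that $\mathbb E\operatorname{Err}(P)\le R\cdot\mathrm{OPT}$ on every instance of the class.

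**Remark 1.** Causal and contact-driven algorithms may be centralized and may exceed the limits of active links. The algorithm of [1] and the Laplacian-gradient flow [3] are contact-driven. They remain so if one adds estimators whose states change only through differences across active links.

**Remark 2.** The intervals $\Omega_i(t)$ define the target but are not imposed on dispatches, since an isolated agent cannot follow a moving limit. A dispatch violates them by at most $\operatorname{Err}(P)$.

## 4. Main Results

### 4.1. Design of the Algorithms

Let $\operatorname{Sgn}$ be the sign function with $\operatorname{Sgn}(0)=[-1,1]$. We consider three rules of the form
$$u_{ij}\in c_{ij}(t)\operatorname{Sgn}(z_i-z_j). \tag{5}$$

- The *marginal-cost rule*, defined under Assumption 2, uses $z_i=\xi_i(P_i,t)$.
- The *centralized rule* uses $z_i=P_i-P_i^*(t)$.
- The *logging rule* uses $z_i=P_i-r_i(t)$, with the reference $r_i$ constructed below.

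All three produce admissible dispatches. In terms of flows, the FXT algorithm of [1, Eq. (12)] is
$$u_{ij}\in a_{ij}(t)\big(\gamma_1+|\xi_i-\xi_j|^\beta\big)\operatorname{Sgn}(\xi_i-\xi_j),\qquad\beta>1. \tag{6}$$

The differential inclusion given by (5) is bounded, measurable in $t$, and upper semicontinuous in $P$ with nonempty compact convex values. It therefore has a solution on $[0,T]$ [17].

Solutions of (5) and (6) are unique. Indeed, given two solutions $P,P'$, let $S=\{i:P_i>P_i'\}$. Each $z_i$ is strictly increasing in $P_i$, so $u_{ij}\ge u_{ij}'$ for $i\in S$ and $j\notin S$. Hence $\sum_i(P_i-P_i')_+$ never increases.

**Information.** In the logging rule, each agent records its initial allocation and its time-stamped cost and interval, including while it is isolated. Records are relayed without delay within each component of $G(t)$.

Fix an agent $i$ and a time $t$. Write $(j,s)\to(i,t)$ if some walk from $j$ to $i$, possibly empty, uses links that are present at nondecreasing times in $[s,t]$. For each $j$ for which such an $s\in[0,t]$ exists, let $\tau_j$ be the largest one. It is either $t$ or a switching time, and agent $i$ holds the record of $j$ up to $\tau_j$.

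Let $t_1<\dots<t_m=t$ be the distinct values of the $\tau_j$. Put $t_0=0$ and
$$A_k=\{j:\tau_j\ge t_k\},\qquad A_1\supset\dots\supset A_m .$$
Then $A_m$ is the component of $i$ in $G(t)$, and all its members obtain the same times and sets. Moreover,
$$\text{no link joins }A_k\text{ to }\mathcal V\setminus A_k\text{ during }(t_{k-1},t_k]. \tag{7}$$
Indeed, if $l$ is linked to a member of $A_k$ at a time $s$ in this interval, then $(l,s)\to(i,t)$. Hence $\tau_l>t_{k-1}$, so $l\in A_k$.

**Reference.** For $A\subseteq\mathcal V$, let $X(A,\Sigma,s)$ be the least-norm solution of (4) at time $s$ for the agents of $A$ alone. Their total is taken to be the point of $\sum_{j\in A}\Omega_j(s)$ nearest to $\Sigma$. Agent $i$ computes
$$\Sigma_1=P^0(A_1),\qquad X^k=X(A_k,\Sigma_k,t_k),\qquad\Sigma_{k+1}=X^k(A_{k+1}),\qquad r_i(t)=X_i^m. \tag{8}$$
In words, it replays the past. Whenever some agents drop out of its knowledge, it assigns them their optimal share at that moment and passes the remainder to the others. This requires at most $N$ static dispatch problems, however many switches have occurred.

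The next lemma is the standard monotonicity of separable convex allocation.

**Lemma 4.** *Consider an instance in $\mathcal I_\kappa$, $1\le\kappa\le\infty$, and put $\alpha=1/\kappa$. Let $X=X(A,\Sigma,s)$ and $\Delta=\Sigma-P^*(A)$, with $P^*=P^*(s)$. Then $X_j=P_j^*+\theta_j\Delta$ for $j\in A$, where*
$$\theta_j\ge0,\qquad\theta(A)\le1,\qquad\theta_l\ge\alpha\theta_j\quad(j,l\in A).$$
*If $A'\subseteq A$, $|A'|=n'\ge1$ and $|A|=n$, then*
$$\theta(A')\le\bar\theta(n,n'):=\frac{n'}{\alpha n+(1-\alpha)n'}\le\Big(\frac{n'}n\Big)^{\alpha}. \tag{9}$$

**Proof.** Suppose $X_i>P_i^*$ and $X_j<P_j^*$. For small $\varepsilon>0$, the vectors $X-\varepsilon(e_i-e_j)$ and $P^*+\varepsilon(e_i-e_j)$ are feasible for their respective problems. By convexity the sum of the two costs does not increase, so both are optimal. The sum of their squared norms strictly decreases, contradicting the choice of least norm.

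Thus the differences $X_j-P_j^*$ have a common sign. Their sum lies between $0$ and $\Delta$, because $P^*(A)$ is a feasible total. This gives $\theta_j\ge0$ and $\theta(A)\le1$, with $\theta=0$ if $\Delta=0$.

For finite $\kappa$, marginal costs agree within $X$ and within $P^*$. So $h_j(X_j-P_j^*)$ is independent of $j$ for some $h_j\in[\mu,\kappa\mu]$, which gives $\theta_l\ge\alpha\theta_j$. For $\kappa=\infty$ this inequality is trivial.

Finally, every $l\in A\setminus A'$ has $\theta_l\ge\alpha\theta(A')/n'$. Together with $\theta(A)\le1$, this proves the first inequality in (9). The second is the weighted AM–GM inequality. □

### 4.2. Competitive Analysis

In each proof of an upper bound on a ratio, $Q$ is an admissible dispatch from $P^0$ with $B=\operatorname{Err}(Q)<\infty$. We write $y=P-Q$ and $q=Q-P^*$, so that $\|q\|_\infty\le B$ and $q(\mathcal V)=0$. It suffices to bound $\operatorname{Err}(P)$ in terms of $B$ and take the infimum over $Q$.

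#### 4.2.1. Identical Hessian Case

**Theorem 1.** *The marginal-cost rule has competitive ratio $N$ on $\mathcal I_1$, and the centralized rule has ratio $N$ on $\mathcal I_\infty$. Every causal algorithm has ratio at least $N$ on $\mathcal I_1$.*

**Proof.** *Upper bound.* On $\mathcal I_1$, the difference $\xi_i-\xi_j$ is a positive multiple of $(P_i-P_i^*)-(P_j-P_j^*)$, so the two rules coincide. The centralized rule satisfies $z_i-z_j\ge y_i-y_j-2B$ on every instance. Lemma 2(b), with $\kappa=1$ and $b=B$, gives $\|y\|_\infty\le(N-1)B$. Hence $\operatorname{Err}(P)\le NB$.

*Lower bound.* Fix a causal algorithm and let $\bar P=\mathbb EP$. We may assume this mean exists, since otherwise the expected error is infinite. Take $P^0=P^*(0)=Q(0)=0$ and costs $\frac12(p-P_i^*(t))^2$. We build $P^*$ and $Q$ in steps, with $P^*=Q$ between steps, and apply Lemma 3 with $\kappa=1$ to $y=\bar P-Q$.

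In one step, choose a close pair $i,j$. Activate only that link, with limit 1, for one unit of time, and keep the costs constant. At the end of this interval let
$$d=(\bar P_i-P_i^*)-(\bar P_j-P_j^*).$$
By causality, $d$ does not depend on later data. Choose $\sigma\in\{\pm1\}$ with $\sigma d=|d|$, and let $Q$ move by $-\sigma(e_i-e_j)$ at constant speed during the interval. Then insert a unit interval without links in which $P^*$ moves linearly to $Q$.

This step preserves $y_i+y_j$ and the other entries of $y$, and it ends with $|y_i-y_j|=|d|+2$. It is therefore a move. After finitely many steps, $|y_l|\ge(1-\delta)(N-1)$ for some $l$.

In a last interval without links, move $P^*$ to $Q-\operatorname{sign}(y_l)(e_l-e_{l'})$, where $l'\ne l$. The dispatch $Q$ is admissible and has error at most 1, while
$$\mathbb E\operatorname{Err}(P)\ge|\bar P_l(T)-P_l^*(T)|\ge(1-\delta)(N-1)+1 .$$
Letting $\delta\to0$ completes the proof. □

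#### 4.2.2. Nonidentical Hessian Case

**Theorem 2.** *Let $1\le\kappa<\infty$.*

*(a) On $\mathcal I_\kappa$, the marginal-cost rule satisfies $\operatorname{Err}(P)\le R_N(\kappa)\,\mathrm{OPT}$. So does every solution of (6) from $P^0$, provided that $c_{ij}\le\gamma_1$ throughout.*

*(b) Every contact-driven algorithm has ratio at least $R_N(\kappa)$ on $\mathcal I_\kappa$. This holds already for quadratic costs with continuous coefficients and link limits in $\{0,1\}$.*

**Proof.** (a) Put $x=P-P^*=y+q$, and let $\lambda$ be the common marginal cost at $P^*$. Then $\xi_i=\lambda+h_ix_i$ for some $h_i\in[\mu,\kappa\mu]$.

Suppose $g(y_i,y_j)=2(B+w)$ with $w>0$. Monotonicity of $g$ and (2) give
$$g(x_i-w,x_j+w)\ge g(y_i-B-w,\,y_j+B+w)=0 .$$
Since $h_j/h_i\in[1/\kappa,\kappa]$, (2) yields $h_i(x_i-w)\ge h_j(x_j+w)$. Therefore
$$\xi_i-\xi_j\ge2\mu w=\mu\big(g(y_i,y_j)-2B\big)>0, \tag{10}$$
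and $u_{ij}\ge c_{ij}$ under either rule. Lemma 2(b) gives $\operatorname{Err}(P)\le\rho_1B+B=R_NB$.

(b) We construct two instances that the algorithm cannot distinguish. They are described by an admissible dispatch $Q$ and continuous functions $q$, $h$ and $\lambda$ with
$$q(\mathcal V)=0,\qquad\|q\|_\infty\le1,\qquad h_i\in[1-\nu,1+\nu].$$
Put $Z=Q-q$. We will ensure that
$$h_iZ_i=\lambda\quad\text{whenever agent }i\text{ has a neighbor}. \tag{11}$$

Start with $Q=q=0$, $\lambda=0$ and $h_i=1$, and apply the moves of Lemma 3 to $Q$ as follows. Take a close pair with $Q_i\ge Q_j$, and set
$$\Sigma=Q_i+Q_j,\qquad\sigma=\operatorname{sign}\Sigma,\qquad M=2+\nu|\Sigma| .$$
Activate only the link $\{i,j\}$, with limit 1. Let $Q$ send unit flow from $j$ to $i$ until $s=(Q_i-Q_j)/M$ has risen to 1. During this contact put
$$q=s(e_i-e_j),\qquad h_i=1-s\nu\sigma,\qquad h_j=1+s\nu\sigma,$$
and $h_l=1$ for the other agents. Then $Z_i=\frac\Sigma2(1+s\nu\sigma)$ and $Z_j=\frac\Sigma2(1-s\nu\sigma)$. So $h_iZ_i=h_jZ_j$, and we define $\lambda$ as this common value.

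Before each contact, insert a unit interval without links in which $q$, $h$ and $\lambda$ move linearly to their required starting values. After finitely many contacts, $|Q_l|\ge(1-\delta)\rho_1$ for some $l$. In a last interval without links, move $q$ to $-\operatorname{sign}(Q_l)(e_l-e_{l'})$, where $l'\ne l$. Then
$$|Z_l(T)|\ge(1-\delta)\rho_1+1 . \tag{12}$$

Now take $P^0=0$ and the two families of costs
$$C_i^\pm(p,t)=\tfrac12h_ip^2\pm(\lambda-h_iZ_i)\,p .$$
Both instances belong to $\mathcal I_\kappa$, because $(1+\nu)/(1-\nu)=\kappa$. At $\pm Z$ all marginal costs equal $\pm\lambda$, so the optima are $\pm Z$. The admissible dispatches $\pm Q$ show that $\mathrm{OPT}\le1$ in both.

By (11), $C_i^+=C_i^-$ at time 0 and whenever agent $i$ has a neighbor. For each seed, a contact-driven algorithm therefore produces the same $P$ in both instances. Since
$$|P_l(T)-Z_l(T)|+|P_l(T)+Z_l(T)|\ge2|Z_l(T)|,$$
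its expected error is at least $|Z_l(T)|$ in one of them. Letting $\delta\to0$ in (12) proves the claim. □

The power term in (6) thus does not improve the ratio. Its role is to erase the initial error in fixed time.

**Corollary 1.** *Consider an instance in $\mathcal I_\kappa$, $\kappa<\infty$, with $\mu(t)\ge\mu_0>0$ and $c_{ij}\le\gamma_0<\gamma_1$. Let $P$ solve (6) and let $Q$ be admissible, with arbitrary initial values of total $D$. Then $\|P(t)-P^*(t)\|_\infty\le R_N\operatorname{Err}(Q)$ for every $t$ by which the graph has been connected for a total time of at least*
$$T_f=NR_N\int_0^\infty\frac{dw}{\gamma_1-\gamma_0+(2\mu_0w)^\beta}<\infty .$$

**Proof.** Let $B=\operatorname{Err}(Q)$ and $w=(V-B)_+$. By (3) and (10), $w$ never increases. When $G(t)$ is connected, some link crosses the maximizing set. Since $F\le NR_N$, at almost all such times with $w>0$ we have
$$\dot w\le-\frac{\gamma_1-\gamma_0+(2\mu_0w)^\beta}{NR_N}.$$
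Integration shows that $w=0$ after connected time $T_f$. Lemma 2(a) concludes the proof. □

The exponential growth requires the Hessians to change relative to one another.

**Proposition 1.** *If the costs are unconstrained quadratics with Hessians $h(t)/\omega_i$, where $h(t)>0$ and the $\omega_i\in[1,\kappa]$ are constant, then the marginal-cost rule has ratio at most $1+\kappa^2(N-1)$.*

**Proof.** Repeat the proof of Lemma 2 with $\omega(S)\,\omega(\mathcal V\setminus S)$ in place of $F(|S|)$. For a maximizing $S$, put $d=\omega(\mathcal V\setminus S)-\omega(S)$. Removing $i\in S$ or adding $j\notin S$ gives
$$y_i/\omega_i\ge V(d+\omega_i),\qquad y_j/\omega_j\le V(d-\omega_j).$$
Hence $\xi_i-\xi_j\ge2h(t)(V-B)$, and $V\le B$ follows as before. The sets $\{i\}$ and $\mathcal V\setminus\{i\}$ then give $|y_i|\le\kappa^2(N-1)B$. □

#### 4.2.3. General Convex Case

**Theorem 3.** *For every $1\le\kappa\le\infty$ and every instance in $\mathcal I_\kappa$, the logging rule (5), (8) satisfies*
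$$\operatorname{Err}(P)\le\Big(1+(N-1)\min\big\{N^{1-1/\kappa},\,N/2\big\}\Big)\,\mathrm{OPT}.$$
*In particular, its ratio is at most $N^{2-1/\kappa}$ and at most $1+N(N-1)/2$. For $\kappa=1$ it equals the optimal value $N$.*

**Proof.** Let $\alpha=1/\kappa$ and $b=\min\{N^{1-\alpha},N/2\}B$. We claim that for every link $\{i,j\}$ of $G(t)$,
$$W:=\big|(r_i-Q_i)-(r_j-Q_j)\big|\le2b . \tag{13}$$
Given (13), we have $z_i-z_j\ge y_i-y_j-2b$ on every link. Lemma 2(b), applied with the staircase for $\kappa=1$, then gives $\|y\|_\infty\le(N-1)b$ and proves the theorem.

*Step 1: the error recursion.* The neighbors $i$ and $j$ run the same recursion (8). Put $n_k=|A_k|$ and
$$E_k=\Sigma_k-\sum_{l\in A_k}Q_l(t_k).$$
By (7), $Q(A_k)$ is constant on $[t_{k-1},t_k]$. Hence $E_1=0$ and $E_{k+1}=\sum_{l\in A_{k+1}}\big(X_l^k-Q_l(t_k)\big)$. With $q$ evaluated at $t_k$, Lemma 4 gives
$$X_l^k-Q_l(t_k)=\theta_l\big(E_k+q(A_k)\big)-q_l,\qquad l\in A_k. \tag{14}$$
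Summing over $A_{k+1}$ and writing $\vartheta=\theta(A_{k+1})\in[0,1]$, we obtain
$$E_{k+1}=\vartheta\big(E_k+q(A_k\setminus A_{k+1})\big)-(1-\vartheta)\,q(A_{k+1}). \tag{15}$$

At the last stage $k=m$, order $i,j$ so that $\eta=\theta_i-\theta_j\in[0,1]$. By (14),
$$W=\big|\eta\big(E_m+q(A_m\setminus\{i,j\})\big)-(1-\eta)q_i+(1+\eta)q_j\big|,$$
and therefore
$$W\le\eta\big(|E_m|+(n_m-2)B\big)+2B. \tag{16}$$

*Step 2: $W\le NB$.* Since $q(\mathcal V)=0$, we have $|q(A_{k+1})|\le(N-n_{k+1})B$. If $|E_k|\le(N-n_k)B$, then (15) expresses $E_{k+1}$ as a convex combination of two numbers of modulus at most $(N-n_{k+1})B$. By induction, $|E_m|\le(N-n_m)B$. Now (16) gives $W\le NB$.

*Step 3: $W\le2N^{1-\alpha}B$.* Lemma 4 gives
$$\eta\le(1-\alpha)\theta_i\le(1-\alpha)\,\bar\theta(n_m,1). \tag{17}$$
If $\alpha=1$, then $\eta=0$ and (16) suffices. For $\alpha<1$, define
$$\Lambda(n)=\frac2{1-\alpha}\big(N^{1-\alpha}n^\alpha-\alpha n\big),\qquad 1\le n\le N .$$
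Then $\Lambda(n)\ge2n$. For $1\le n'\le n$, (9) yields
$$\bar\theta(n,n')\big(\Lambda(n)-2n'\big)=\frac2{1-\alpha}\big(\bar\theta(n,n')N^{1-\alpha}n^\alpha-n'\big)\le\Lambda(n')-2n'. \tag{18}$$

We show by induction that $|E_k|+n_kB\le\Lambda(n_k)B$. This holds for $k=1$. With $n=n_k$ and $n'=n_{k+1}$, Equations (15), (9) and (18) give
$$\begin{aligned}|E_{k+1}|+n'B&\le\vartheta\big(|E_k|+(n-n')B\big)+(1-\vartheta)n'B+n'B\\&\le\vartheta\big(\Lambda(n)-2n'\big)B+2n'B\\&\le\Lambda(n')B .\end{aligned}$$

Finally, (16), (17) and (18) with $n'=1$ give
$$W\le(1-\alpha)\big(\Lambda(1)-2\big)B+2B=2N^{1-\alpha}B .$$
Steps 2 and 3 together prove (13). □

**Remark 3.** Under the marginal-cost rule, successive contacts can amplify an existing error. In (8), each stage removes at least one agent and only divides the inherited error among the agents present. This requires comparing different agents' costs at the same past instant, even if they were isolated at that instant. Theorem 2(b) shows that, for $\kappa>1$, some information from such instants is necessary for a polynomial ratio.

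**Remark 4.** The logging rule needs no knowledge of $N$, $\kappa$ or $\mathrm{OPT}$. It does need memory, and it discloses cost functions. If the graph switches only on a known time grid, the past costs need only be stored on that grid.

## 5. Illustrative Examples

Both examples are analytical.

### 5.1. Drift Under Exact Marginal-Cost Agreement

Take the links and the functions $Q$, $q$, $h$ from the proof of Theorem 2(b), with $P^0=0$ and costs
$$C_i(p,t)=\tfrac12h_i(t)\big(p-q_i(t)\big)^2 .$$
The optimum is $q(t)\in[-1,1]^N$, so doing nothing gives error at most 1.

By (11), along $Q$ the marginal costs $h_iZ_i$ agree on the active link. Thus $Q$ is the unique solution of the marginal-cost rule, and of (6) with $\gamma_1=1$. By (12), its final error is arbitrarily close to $R_N(\kappa)$. Neighbors observe exact consensus at all times, while for $\kappa>1$ the dispatch drifts exponentially far from the optimum. Rescaling time gives the same example for any $\gamma_1>0$.

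### 5.2. Comparison of the Ratios

**Table 1.** Values given by Theorems 1–3. The last column is rounded up.

| $N$ | $\kappa$ | Best causal (exact) | Best contact-driven (exact) | Logging rule (upper bound) |
|---|---|---|---|---|
| 10 | 1 | 10 | 10 | 10 |
| 10 | 2 | 10 | 62 | 30 |
| 10 | 4 | 10 | 682 | 46 |
| 30 | 2 | 30 | 65,534 | 160 |
| 100 | 2 | 100 | $2^{51}-2$ | 991 |

## 6. Conclusion

This paper compared online resource management with clairvoyant dispatch over arbitrarily switching undirected graphs. Lack of foresight costs exactly a factor $N$, and with identical Hessians a local comparison of marginal costs loses nothing more. With nonidentical TV Hessians, that rule is optimal among contact-driven algorithms, but its exact ratio is exponential in $N$. Shared cost logs restore a polynomial ratio for general convex costs.

For $\kappa>1$, the best ratio of unrestricted distributed algorithms is not determined here. It lies between $N$ and the bound of Theorem 3. Closing this gap and treating relay delays remain open.
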